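# The square root problem for monotone operators in divergence form

Claude

*Autonomous unpublished manuscript*

This paper deals with the nonlinear form of Kato's square root problem.

Let $A$ be a densely defined maximal monotone operator in a Hilbert space, with resolvent $J_t=(I+tA)^{-1}$ and semigroup $S(t)$. Brezis [9] showed that

$$\tfrac13\|u-S(t)u\|\le\|u-J_tu\|\le\frac2t\int_0^t\|u-S(\tau)u\|\,d\tau. \tag{1}$$

Thus the condition $t^{-1/2}\|u-J_tu\|\in L^q((0,1);dt/t)$ is unchanged if $J_t$ is replaced by $S(t)$. It defines the interpolation class $B_{1/2,q}$ of D. Brézis [8], which we write $B_q$.

Now take $Au=-\operatorname{div}a(x,\nabla u)$ on $\mathbb R^n$, where $a$ is measurable in $x$, and Lipschitz and strongly monotone in the gradient. One has $B_2=H^1$ when $A$ is a subdifferential [8]. One also has $B_2=H^1$ when $A$ is linear: this is Kato's conjecture, proved in [6]. We ask what remains true with neither assumption, and with no further regularity of $a$.

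In §I we prove that $H^1\subset B_{mn+2}$ for every such system of $m$ equations. The index does not depend on the ellipticity constants. For linear $A$ the same argument yields the index 2, and hence a short proof of Kato's conjecture.

In §II we show how to build scalar equations from finite martingales.

In §III we deduce that, for a single equation in dimension $n\ge3$, both halves of $B_2=H^1$ can fail, arbitrarily close to the Laplacian. We also show that any index which is valid for all ellipticity constants must grow at least like a power of $n$. We do not determine the best index, and we do not decide whether $B_2=H^1$ for scalar equations in the plane.

## §I “$H^1\subset B_{mn+2}$” for monotone systems

Let $a:\mathbb R^n\times\mathbb R^{mn}\to\mathbb R^{mn}$ be measurable in $x$, with $a(x,0)=0$. Assume that for some $\gamma>0$

$$(a(x,\xi)-a(x,\xi'))\cdot(\xi-\xi')\ge\gamma\big(|\xi-\xi'|^2+|a(x,\xi)-a(x,\xi')|^2\big). \tag{2}$$

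This just says that $a(x,\cdot)$ is Lipschitz and strongly monotone, uniformly in $x$. The operator $Au=-\operatorname{div}a(x,\nabla u)$ maps $H^1=H^1(\mathbb R^n;\mathbb R^m)$ into $H^{-1}$. Its part in $L^2$ is maximal monotone and densely defined. We denote the $L^2$ norm by $\|\cdot\|$ and set

$$u_t=J_{t^2}u,\qquad k(t,u)=\frac{\|u-u_t\|}{t},\qquad [u]_q=\Big(\sum_{t\in2^{\mathbb Z}}k(t,u)^q\Big)^{1/q}.$$

Since $\|u-J_tu\|/t$ is nonincreasing and $k(t,u)\le2\|u\|/t$, a function $u\in L^2$ lies in $B_q$ if and only if $[u]_q<\infty$. In this section $c,C>0$ depend only on $m,n,\gamma$.

**Theorem 1** *Assume (2) and let $q=mn+2$. Then*

$$[u]_q\le C\|\nabla u\|\qquad\text{for every }u\in H^1.$$

*If $a$ is linear in $\xi$, the same holds with $q=2$.*

The main point is that a Lipschitz function is close, at most places and scales, to a solution of the homogeneous equation. Let $\ell(R)$ be the side of a cube $R$, let $\langle\cdot\rangle_R$ be the mean over $R$, and put $\|f\|_R=\langle|f|^2\rangle_R^{1/2}$. For a dyadic cube $Q$ define

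$$b(Q,u)=\ell(Q)^{-1}\inf\big\{\|u-w\|_{2Q}\ ;\ w\in H^1(2Q),\ \operatorname{div}a(x,\nabla w)=0\text{ in }2Q\big\}.$$

**Theorem 2** *Let $a$ and $q$ be as in Theorem 1. For every Lipschitz $u$ and every dyadic cube $Q_0$,*

$$\sum_{Q\subset Q_0}|Q|\,b(Q,u)^q\le C\|\nabla u\|_\infty^q\,|Q_0|.$$

**Remarks**

1) For linear $A$ one has $B_2=D(A^{1/2})$. The inclusion $H^1\subset B_2$, for both $A$ and $A^*$, gives $D(A^{1/2})=H^1$ (Lions [17]). So we recover the theorem of [6], [7] for second order systems with pointwise ellipticity, without a $T(b)$ argument.

2) Theorem 2 is an analogue of Dorronsoro's theorem [14], with solutions in place of affine functions. For the classes $B_q$ in Banach spaces see [11].

3) The tools of Parts A to C come from homogenization. The function in Part A goes back to Brezis–Haraux [10] and Fitzpatrick [15]. Its uniformly convex version, and the associated subadditive energy with affine data, were used by Armstrong–Mourrat [3]. The combination of the Caccioppoli and multiscale Poincaré inequalities is taken from [2]. Our coefficients are not stationary. In place of stationarity we use an integration with respect to the mean flux, and this is where the dimension enters the index.

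The proofs occupy Parts A to D.

### Part A. A convex function attached to $a$

For $P=(\xi,\sigma)\in\mathbb R^{mn}\times\mathbb R^{mn}$ put $\pi(P)=\xi\cdot\sigma$.

**Lemma 1** *There is a function $G(x,P)$, measurable in $x$, whose gradient $\nabla G=(G_\xi,G_\sigma)$ is $C$-Lipschitz in $P$, such that*

$$c|\sigma-a(x,\xi)|^2\le G\le C|\sigma-a(x,\xi)|^2, \tag{3}$$

$$G+\pi-c|P|^2\ \text{ is convex in }P, \tag{4}$$

$$c|\nabla G|^2\le G\le-G_\xi\cdot G_\sigma. \tag{5}$$

*If $a$ is linear, $G$ is a quadratic form in $P$.*

**Proof** Fix $x$, let $\Gamma$ be the graph of $a(x,\cdot)$, and put $\omega(P)=\frac\gamma2|P|^2-\pi(P)$. For a large constant $L$ define

$$G^0(P)=\sup_{P'\in\Gamma}\omega(P-P'),\qquad G(P)=\inf_Z\big\{G^0(P+Z)+L|Z|^2\big\}.$$

By (2), $G^0$ is finite and vanishes on $\Gamma$. The choice $P'=(\xi,a(x,\xi))$ gives $G^0\ge\frac\gamma2|\sigma-a(x,\xi)|^2$. Since $a$ is Lipschitz, (3) follows. Measurability and the last assertion are clear from the formulas.

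The function $\varphi=G^0-\omega$ is a supremum of affine functions, and

$$G(P)+\pi(P)-\tfrac\gamma4|P|^2=\inf_Z\Big\{\varphi(P+Z)+\big[\omega(P+Z)-\omega(P)+\tfrac\gamma4|P|^2+L|Z|^2\big]\Big\}.$$

For large $L$ the square bracket is a nonnegative quadratic form in $(P,Z)$. The infimum is therefore convex, which is (4). On the other hand $G-L|P|^2$ is concave, so $\nabla G$ exists and is Lipschitz. As $G\ge0$, this gives the first half of (5).

Finally let $Z=(Z_1,Z_2)$ be such that $P+Z\in\Gamma$. The convexity of $G+\pi$ gives

$$0=G(P+Z)\ge G(P)+G_\xi\cdot Z_1+G_\sigma\cdot Z_2-Z_1\cdot Z_2.$$

We may choose $Z_1=G_\sigma(P)$, and we obtain the second half of (5). ∎

### Part B. A subadditive energy

Let $u$ be Lipschitz. Replacing $u$ by $u/\lambda$ and $a(x,\xi)$ by $a(x,\lambda\xi)/\lambda$, we may assume $|\nabla u|\le1$.

Let $R$ be any cube and let $\sigma\in\mathbb R^{mn}$. Call $X=(\nabla v,g)\in L^2(R)$ *admissible* if

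$$v-u\in H^1_0(R),\qquad\int_R(g-\sigma)\cdot\nabla\phi=0\quad\forall\phi\in H^1(R).$$

In that case $\operatorname{div}g=0$, $\langle g\rangle_R=\sigma$ and $\langle\pi(X)\rangle_R=\sigma\cdot\langle\nabla u\rangle_R$. The last quantity does not depend on $X$. So by (4), $\langle G(x,X)\rangle_R$ is uniformly convex on the admissible set. Let $E_R(\sigma)$ be its minimum and $X_R(\sigma)$ its minimizer. For admissible $X$ we have

$$\langle G(x,X)\rangle_R-E_R(\sigma)\ge c\|X-X_R(\sigma)\|_R^2. \tag{6}$$

We test with $X=(\nabla u,\sigma)$, and use $G+\pi\ge c|P|^2$, which follows from (3) and (4). This gives

$$c|\sigma|^2-C\le E_R(\sigma)\le C(1+|\sigma|^2),\qquad\|X_R(\sigma)\|_R\le C(1+|\sigma|). \tag{7}$$

In particular $E_R$ attains its minimum in a ball $|\sigma|\le\rho$, where $\rho\le C$ does not depend on $R$.

Subtract the Euler equations of $\langle G+\pi\rangle_R$ for $\sigma$ and $\sigma'$, and test with $X_R(\sigma)-X_R(\sigma')-(0,\sigma-\sigma')$. We find

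$$\|X_R(\sigma)-X_R(\sigma')\|_R\le C|\sigma-\sigma'|.$$

Comparing $X_R(\sigma')$ with $X_R(\sigma)+(0,\sigma'-\sigma)$, and conversely, we see that $E_R$ has the $C$-Lipschitz gradient

$$\nabla E_R(\sigma)=\langle G_\sigma(x,X_R(\sigma))\rangle_R. \tag{8}$$

Write $\operatorname{Av}$ for the average over the $2^n$ children $R'$ of $R$, and set

$$h_R(\sigma)^2=\operatorname{Av}\Big(\|X_{R'}(\sigma)-X_R(\sigma)\|_{R'}^2+|\nabla E_{R'}(\sigma)-\nabla E_R(\sigma)|^2\Big),\qquad h_R^*=\sup_{|\sigma|\le\rho}h_R(\sigma).$$

**Lemma 2** *For every cube $R_0$ we have $\sum_R|R|\,(h_R^*)^q\le C|R_0|$, where $R$ runs over $R_0$ and all its dyadic descendants.*

**Proof** The minimizers $X_{R'}(\sigma)$, put side by side, form an admissible field on $R$. By (6),

$$\tau_R(\sigma):=\operatorname{Av}E_{R'}(\sigma)-E_R(\sigma)\ge c\operatorname{Av}\|X_{R'}(\sigma)-X_R(\sigma)\|_{R'}^2\ge0.$$

The sum $\sum|R|\tau_R(\sigma)$ telescopes, and by (7) it is at most $C(1+|\sigma|^2)|R_0|$.

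Fix a smooth function $\chi(\sigma)\ge0$ with compact support, equal to 1 for $|\sigma|\le\rho+1$. The numbers $I_R=\int\chi|\nabla E_R|^2d\sigma$ are bounded by $C$. Expanding the square and integrating by parts, we get

$$\operatorname{Av}\int\chi|\nabla E_{R'}-\nabla E_R|^2d\sigma=\operatorname{Av}I_{R'}-I_R+2\int\tau_R\operatorname{div}(\chi\nabla E_R)\,d\sigma.$$

Here $|\operatorname{div}(\chi\nabla E_R)|\le C$. We multiply by $|R|$ and sum. The terms $I_R$ telescope, and so

$$\sum_R|R|\int_{|\sigma|\le\rho+1}h_R(\sigma)^2\,d\sigma\le C|R_0|. \tag{9}$$

The function $h_R$ is $C$-Lipschitz and $h_R^*\le C$. Hence $h_R\ge h_R^*/2$ on a ball of radius $ch_R^*$ contained in $\{|\sigma|\le\rho+1\}$. The integral in (9) is therefore at least $c(h_R^*)^{mn+2}$.

If $a$ is linear, $X_R(\sigma)$ is affine in $\sigma$, and $h_R^2$ is a nonnegative polynomial of degree at most 2. The integral is then at least $c(h_R^*)^2$. ∎

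### Part C. Proof of Theorem 2

Let $Q$ be dyadic, $R=3Q$ and $\ell=\ell(R)$. Let $H_i$ be the quadratic mean of the numbers $h^*_T$ over the descendants $T$ of $R$ of generation $i\ge0$. We claim that

$$b(Q,u)\le C\Theta,\qquad\text{where }\Theta=\sum_{i\ge0}2^{-i}H_i. \tag{10}$$

Choose $\sigma$ minimizing $E_R$, so that $|\sigma|\le\rho$ and $\nabla E_R(\sigma)=0$. Let $X^i=(\nabla v^i,g^i)$ and $y^i$ be the fields equal to $X_T(\sigma)$ and $\nabla E_T(\sigma)$ on each $T$ of generation $i$. Then

$$y^0=0,\qquad\|X^{i+1}-X^i\|_R\le H_i,\qquad\|y^{i+1}-y^i\|_R\le H_i. \tag{11}$$

The functions $v^{i+1}-v^i$ and $v^i-u$ vanish on the boundaries of the cubes of generation $i$. By Poincaré's inequality and (7), $v^i\to u$ in $L^2(R)$ and

$$\|v^0-u\|_R\le C\ell\,\Theta. \tag{12}$$

It remains to see that $v^0$ is close to a solution. The Euler equations for $X^0$ read

$$\operatorname{div}G_\xi(x,X^0)=0,\qquad G_\sigma(x,X^0)=\nabla z,$$

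for some $z\in H^1(R)$ of mean zero. Let $\Pi_i$ denote averaging over the cubes of generation $i$. By (8),

$$\Pi_i\nabla z=y^i+\Pi_i\big(G_\sigma(x,X^0)-G_\sigma(x,X^i)\big).$$

Thus $\Pi_0\nabla z=0$, and by (11) $\|\Pi_i\nabla z\|_R\le C\sum_{j<i}H_j$. Choose $\Phi\in H^1_0(R)$ with $\operatorname{div}\Phi=z$ and $\|\nabla\Phi\|_R\le C\|z\|_R$. Then

$$\|z\|_R^2=-\sum_{i\ge1}\big\langle\Pi_i\nabla z\cdot(\Pi_i\Phi-\Pi_{i-1}\Phi)\big\rangle_R\le C\ell\,\|z\|_R\sum_{i\ge1}2^{-i}\|\Pi_i\nabla z\|_R,$$

so that $\|z\|_R\le C\ell\,\Theta$.

Let $\psi\in C_c^\infty(R)$ be nonnegative and equal to 1 on $2Q$, with $|\nabla\psi|\le C/\ell$. Evaluating $G$ at $X^0$ and using both halves of (5), we get

$$\int\psi^2G\le-\int\psi^2G_\xi\cdot\nabla z\le2\int\psi|\nabla\psi||G_\xi||z|\le C\Big(\int\psi^2G\Big)^{1/2}\Big(\int|\nabla\psi|^2|z|^2\Big)^{1/2}.$$

In view of (3) this gives $\|g^0-a(x,\nabla v^0)\|_{2Q}\le C\Theta$.

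Let $w$ be the solution in $2Q$ with $w-v^0\in H^1_0(2Q)$. Since $\operatorname{div}g^0=0$,

$$\gamma\|\nabla(v^0-w)\|_{2Q}^2\le\big\langle(a(x,\nabla v^0)-g^0)\cdot\nabla(v^0-w)\big\rangle_{2Q}.$$

Hence $\|v^0-w\|_{2Q}\le C\ell\,\Theta$. Together with (12) this proves (10).

An interval of length 3 with integer ends is one half of an interval of length 6 with even ends. So each cube $3Q$ is a child of some $3\widetilde Q$ with $\widetilde Q$ dyadic. Consequently all the cubes $3Q$ with $Q\subset Q_0$ descend from a bounded number of cubes of side $3\ell(Q_0)$. By (10) and Jensen's inequality,

$$|Q|\,b(Q,u)^q\le C\sum_T\frac{\ell(T)}{\ell(3Q)}\,|T|\,(h_T^*)^q,$$

where $T$ runs over $3Q$ and its descendants. We sum over $Q$ and apply Lemma 2. ∎

### Part D. Proof of Theorem 1

Let $u\in H^1$, $u\ne0$. For $t\in2^{\mathbb Z}$ put $b_t=\sum_{\ell(Q)=t}b(Q,u)1_Q$. We first show that, for a suitable power $L\le C$ of 2,

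$$k(t,u)\le C\|b_{Lt}\|. \tag{13}$$

Let $\ell(Q)=Lt$ and let $w$ be a solution in $2Q$. Take $\psi\in C_c^\infty(2Q)$ with $0\le\psi\le1$, $\psi=1$ on $Q$ and $|\nabla\psi|\le C/(Lt)$. Test the equation $u_t-u+t^2(Au_t-Aw)=0$ with $\psi^2(u_t-w)$. By (2),

$$\int\psi^2(u_t-u)\cdot(u_t-w)\le\frac{t^2}\gamma\int|\nabla\psi|^2|u_t-w|^2.$$

Therefore

$$\int_Q|u_t-u|^2\le C\int_{2Q}|u-w|^2+\frac C{L^2}\int_{2Q}|u_t-u|^2.$$

We take the infimum over $w$ and sum over $Q$. For large $L$ the last term is absorbed, and (13) follows.

Since $q\ge2$, (13) and Minkowski's inequality give

$$[u]_q\le C\|U\|,\qquad\text{where }U=\Big(\sum_tb_t^q\Big)^{1/q}.$$

We estimate $U$ by Lipschitz truncation. Let $r=2n/(n+1)$ and $f=(M|\nabla u|^r)^{1/r}$, where $M$ is the maximal operator. Then $\|f\|\le C\|\nabla u\|$. For $\lambda\in2^{\mathbb Z}$ put $\Omega_\lambda=\{f>\lambda\}$. In $\Omega_\lambda$, replace $u$ by its means over Whitney cubes, patched together by a partition of unity. This is the Calderón–Zygmund decomposition of [5]. It gives a function $u^\lambda$, equal to $u$ outside $\Omega_\lambda$, with $|\nabla u^\lambda|\le C\lambda$. By the Sobolev–Poincaré inequality on the Whitney cubes,

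$$\int_{\Omega_\lambda}\frac{|u-u^\lambda|^2}{\operatorname{dist}(x,\Omega_\lambda^c)^2}\,dx\le C\lambda^2|\Omega_\lambda|. \tag{14}$$

Every dyadic cube belongs to exactly one of the families

$$\mathcal D_\lambda=\{Q\ ;\ Q\subset\Omega_{\lambda/2},\ Q\not\subset\Omega_\lambda\}.$$

We have $b(Q,u)\le b(Q,u^\lambda)+e_Q$, where $e_Q=\ell(Q)^{-1}\|u-u^\lambda\|_{2Q}$. If $Q\in\mathcal D_\lambda$ and $x\in2Q$, then $\operatorname{dist}(x,\Omega^c_\lambda)\le C\ell(Q)$. We use (14), and apply Theorem 2 to the maximal dyadic cubes of $\Omega_{\lambda/2}$. This gives

$$\sum_{\mathcal D_\lambda}|Q|\,e_Q^2\le C\lambda^2|\Omega_\lambda|,\qquad\sum_{\mathcal D_\lambda}|Q|\,b(Q,u^\lambda)^q\le C\lambda^q|\Omega_{\lambda/2}|.$$

Let $U_\lambda=(\sum_{\mathcal D_\lambda}b(Q,u)^q1_Q)^{1/q}$. It vanishes outside $\Omega_{\lambda/2}$, so Hölder's inequality gives $\|U_\lambda\|^2\le C\lambda^2|\Omega_{\lambda/2}|$. Finally $U^2\le\sum_\lambda U_\lambda^2$, whence $\|U\|\le C\|f\|\le C\|\nabla u\|$. ∎

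## §II Operators built from martingales

From now on $m=1$. For $\varepsilon<1$ let $\mathcal M_\varepsilon$ be the set of coefficients $a(x,\xi)=\xi+F(x,\xi)$, where $F$ is measurable in $x$, $\varepsilon$-Lipschitz in $\xi$, and $F(x,0)=0$. They satisfy (2) with $\gamma=(1-\varepsilon)/5$.

Let $s=(s_1,\dots,s_N)$ be independent random signs, and write $|\Phi|_2=(\mathbb E|\Phi|^2)^{1/2}$. Every function of $s$ has a unique expansion

$$\Phi=\mathbb E\Phi+\sum_{l=1}^N\Phi^l s_l,$$

where $\Phi^l$ depends only on $s_1,\dots,s_{l-1}$.

An *$\varepsilon$-chain* consists of unit vectors $\nu_1,\dots,\nu_N\in\mathbb R^n$ and of $\mathbb R^n$-valued functions $Z_j(s),Y_j(s)$, $0\le j\le N$, with $Z_0=Y_0=0$, such that:

(a) $|(Y_j-Y_i)-(Z_j-Z_i)|\le\varepsilon|Z_j-Z_i|$ for all $i,j,s$;

(b) $\mathbb EZ_j=0$ and $Z_j^l=z_j^l\nu_l$ with $z_j^l$ scalar, and $z_j^l=z_N^l$ for $l\le j$;

(c) $Y_j^l\cdot\nu_l=0$ for $l>j$.

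Here $Z_j$ and $Y_j$ model the gradient and the flux of $u_t$ at the $j$-th scale. A scalar multiple of a chain is a chain. We put $d_j=|Z_j-Z_{j-1}|_2$, and call $\|d\|_{\ell^q}/|Z_N|_2$ the *$q$-ratio* of the chain.

**Theorem 3** *Let $1\le q<\infty$ and $\varepsilon<1$, and let $K\subset\mathbb R^n$ be a cube. Suppose there is a sequence of $\varepsilon_\mu$-chains in $\mathbb R^n$, with $\varepsilon_\mu\le\varepsilon$, whose $q$-ratios tend to $\infty$ (resp. to $0$). Then there is $a=\xi+F\in\mathcal M_\varepsilon$, with $F=0$ for $x\notin K$, such that $H^1\not\subset B_q$ (resp. $B_q\not\subset H^1$).*

*The conclusion holds for every element of $\mathcal M_\varepsilon$ which agrees with $a$ for $x\in K$. If $\varepsilon_\mu\to0$, the map $x\mapsto F(x,\cdot)$ is continuous for the Lipschitz norm.*

The method is the classical one of iterated laminates, and we need two lemmas. Put $\|\phi\|_t^2=t^{-2}\|\phi\|^2+\|\nabla\phi\|^2$, and let $\|\cdot\|_{t,*}$ be the dual norm. Thus $\|\operatorname{div}g\|_{t,*}$ is bounded by $\|g\|$ and also by $t\|\operatorname{div}g\|$. For $u\in L^2$ and $v\in H^1$ set

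$$\rho_t(u,v)=t^{-1}\|u-v\|+\|Av\|_{t,*}.$$

**Lemma 3** *With $C$ depending only on $\gamma$, we have*

$$k(t,u)+\|\nabla(u_t-v)\|\le C\rho_t(u,v),\qquad\|\nabla(u_t-u_{2t})\|\le Ck(2t,u).$$

**Proof** Test the identity

$$t^{-2}(u_t-v)+Au_t-Av=t^{-2}(u-v)-Av$$

with $u_t-v$. This gives $\|u_t-v\|_t\le C\rho_t(u,v)$, and the first inequality follows. For the second take $v=u_{2t}$. ∎

**Lemma 4** *Fix an $\varepsilon$-chain and a cube $Q$. For each large $\Lambda$ there are $a=\xi+F\in\mathcal M_\varepsilon$ and functions $v_0=0,v_1,\dots,v_N\in C_c^\infty(Q)$ with the following properties.*

*The map $x\mapsto F(x,\cdot)$ is continuous for the Lipschitz norm and is supported in $Q$. As $\Lambda\to\infty$,*

$$\|v_N\|\to0,\qquad\|\nabla v_N\|\to|Z_N|_2,\qquad\|\nabla(v_j-v_{j-1})\|\to d_j. \tag{15}$$

*If $j(t)$ is the number of $l\in\{1,\dots,N\}$ with $t\Lambda^l\le1$, then*

$$\rho_t(v_N,v_{j(t)})\le C_0\sum_{l=1}^Nd_l\min\Big(t\Lambda^l,\frac1{t\Lambda^l}\Big)^{1/2}+e(t). \tag{16}$$

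*Here $C_0$ is an absolute constant, $e\ge0$, and $\sum_{t\in2^{\mathbb Z}}e(t)\to0$ as $\Lambda\to\infty$.*

**Proof** The symbols $O$ and $o$ refer to $\Lambda\to\infty$. They may depend on the chain and on $Q$, but not on $t$. We write the proof for $|Q|=1$; in general, first multiply the chain by $|Q|^{-1/2}$.

*Construction.* By (a) and Kirszbraun's theorem, for each $s$ there is an $\varepsilon$-Lipschitz map $F_0(s,\cdot)$ of $\mathbb R^n$ with $F_0(s,Z_j)=Y_j-Z_j$ for all $j$. We extend all functions of $s$ multilinearly to $[-1,1]^N$.

Let $r$ be the function $\operatorname{sgn}\sin2\pi y$ mollified at scale $\Lambda^{-1/2}$, and let $\tilde r$ be a periodic primitive of $r$ with $|\tilde r|\le1$. Take $\eta\in C_c^\infty(Q)$ with $0\le\eta\le1$ and $\nabla^i\eta=O(\Lambda^{i/2})$, equal to 1 except on a subset of $Q$ of measure $O(\Lambda^{-1/2})$. Define

$$s_l(x)=r(\Lambda^lx\cdot\nu_l),\qquad F(x,\xi)=\eta(x)F_0(s(x),\xi),$$

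$$v_j(x)=\eta(x)\sum_l\Lambda^{-l}z_j^l(s(x))\,\tilde r(\Lambda^lx\cdot\nu_l).$$

Let $W$ be $\eta$ or $\eta^2$ times a polynomial in $s_1(x),\dots,s_{l-1}(x)$. Then $\nabla W=O(\Lambda^{l-1/2})$. An integration by parts gives, uniformly for 1-periodic $g$,

$$\int W\,g(\Lambda^lx\cdot\nu_l)\,dx=\int W\,dx\int_0^1g+O(\Lambda^{-1/2})\int_0^1|g|. \tag{17}$$

Outside a subset of $Q$ of measure $O(\Lambda^{-1/2})$ we have $\eta=1$ and $s(x)\in\{\pm1\}^N$. By (17), the distribution of $s(x)$ on $Q$ therefore tends to the uniform distribution on $\{\pm1\}^N$. Moreover $\nabla v_j=\eta Z_j(s(x))+O(\Lambda^{-1/2})$ uniformly. This proves (15), and shows that

$$\|a(x,\nabla v_j)-\eta Y_j(s(x))\|=O(\Lambda^{-1/4}). \tag{18}$$

*The first term of $\rho_t$.* Let $j=j(t)<N$. By (b), $v_N-v_j$ contains only terms with $l>j$, and

$$|z_N^{j+1}-z_j^{j+1}|_2=|z_{j+1}^{j+1}-z_j^{j+1}|_2\le d_{j+1}.$$

So $t^{-1}\|v_N-v_j\|\le(d_{j+1}+o(1))/(t\Lambda^{j+1})$.

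*The second term of $\rho_t$.* It vanishes if $j=0$. Let $j=j(t)\ge1$, so that $t\le1/\Lambda$. We expand $\eta Y_j$ and estimate the divergence of each piece in the norm $\|\cdot\|_{t,*}$. The piece $\eta\,\mathbb EY_j$ contributes $O(\Lambda^{-1/2})$. We split each $Y_j^l$ into its components orthogonal and parallel to $\nu_l$.

An orthogonal piece has the form $Ws_l$ with $W\cdot\nu_l=0$. Up to $O(\Lambda^{-1/2})$ it equals the divergence of the skew matrix field

$$\Lambda^{-l}\tilde r(\Lambda^lx\cdot\nu_l)(W\otimes\nu_l-\nu_l\otimes W).$$

The divergence of a skew matrix field is divergence free, so this piece contributes $O(\Lambda^{-1/2})$.

A parallel piece has the form $Ws_l\nu_l$ with $W=\eta Y_j^l\cdot\nu_l$. By (c) it occurs only for $l\le j$. Let $\delta=t\Lambda^l\le1$, and let $r_\delta$ be $r$ mollified at scale $\delta$. Then $\int_0^1|r-r_\delta|^2\le C\delta$ and $\int_0^1|r_\delta'|^2\le C/\delta$, with $C$ absolute. By (17) the piece contributes at most

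$$\|W(r-r_\delta)\|+\delta\|Wr_\delta'\|+t\|\nabla W\|\le C\delta^{1/2}\big(|Y_j^l\cdot\nu_l|_2+o(1)\big).$$

For $l<j$ this is $O(\Lambda^{-1/2})$. For $l=j$, (c) and (a) give

$$|Y_j^j\cdot\nu_j|_2=|(Y_j^j-Y_{j-1}^j)\cdot\nu_j|_2\le2d_j.$$

Taking (18) into account, we obtain

$$\|Av_j\|_{t,*}\le C(t\Lambda^j)^{1/2}(d_j+o(1))+O(\Lambda^{-1/4}).$$

We use this for the $O(\log\Lambda)$ dyadic values of $t$ in $[\Lambda^{-N-2},\Lambda^{-1}]$. For smaller $t$ we use instead $\|Av_N\|_{t,*}\le t\|Av_N\|=O(t\Lambda^{N+1})$. The sum of all the errors tends to 0, and (16) follows. ∎

**Proof of Theorem 3** Take disjoint cubes $Q_\mu\subset K$. Apply Lemma 4 in $Q_\mu$ to the $\mu$-th chain, with a power $\Lambda_\mu$ of 2. The chains will be normalized below, and the $\Lambda_\mu$ will increase rapidly. We obtain $F^\mu$, functions $v_j^\mu$ whose last member we call $u^\mu$, and the left side $\rho^\mu_t$ of (16). Put

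$$F=\sum_\mu F^\mu,\qquad u=\sum_\mu u^\mu,\qquad w_t=\sum_\mu v^\mu_{j_\mu(t)}.$$

The last sum is finite. If $\varepsilon_\mu\to0$, the first converges in the Lipschitz norm, uniformly in $x$; this gives the continuity assertion. We always require $\|u^\mu\|\le2^{-\mu}$ and $\sum_te^\mu(t)\le2^{-\mu}$. As the supports are disjoint,

$$\rho_t(u,w_t)\le\sum_\mu\rho_t^\mu, \tag{19}$$

whatever the values of $a\in\mathcal M_\varepsilon$ outside $K$.

Suppose the ratios tend to 0. After extracting a subsequence and rescaling, we have $\|d^\mu\|_{\ell^q}\le2^{-\mu}$ and $|Z^\mu_N|_2\ge2$. For large $\Lambda_\mu$ we get $\|\nabla u^\mu\|\ge1$, so $u\notin H^1$. But Lemma 3, (19) and (16) give $[u]_q\le C\sum2^{-\mu}<\infty$.

Suppose the ratios tend to $\infty$. We now arrange $|Z_N^\mu|_2\le2^{-\mu}$ and $\|d^\mu\|_{\ell^q}\ge\mu$. For large $\Lambda_\mu$ we then have $u\in H^1$. Let $M$ be a fixed power of 2, and consider the points

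$$t_j^\pm=M^{\pm1}\Lambda_\mu^{-j},\qquad1\le j\le N_\mu.$$

We can choose the $\Lambda_\mu$ inductively so that, at all these points,

$$\rho_t(u,w_t)\le C_0M^{-1/2}d_j^\mu+1/N_\mu.$$

Indeed, the $\mu$-th term of (19) is controlled by (16). Each earlier term tends to 0 as $t\to0$. Each later term equals $\|u^{\mu'}\|/t$, which tends to 0 as $\Lambda_{\mu'}\to\infty$.

On $Q_\mu$ we have $w_{t_j^-}-w_{t_j^+}=v_j^\mu-v_{j-1}^\mu$. If $M$ has been fixed large enough in terms of $\varepsilon$, then (15) and Lemma 3 give

$$\tfrac12d_j^\mu-\frac C{N_\mu}\le\|\nabla(u_{t_j^-}-u_{t_j^+})\|\le C\sum_{t_j^-<t\le t_j^+}k(t,u).$$

For fixed $\mu$ these ranges of dyadic $t$ are disjoint, and each has $2\log_2M$ elements. Hence $\mu\le C[u]_q+C$ for every $\mu$, and $u\notin B_q$. ∎

## §III Failure of the square root property

### III.1 Small perturbations of the Laplacian

**Theorem 4** *Let $n\ge3$ and $0<\varepsilon<1$. There is $a=\xi+F\in\mathcal M_\varepsilon$ for which*

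$$H^1\not\subset B_2\qquad\text{and}\qquad B_2\not\subset H^1.$$

*The map $x\mapsto F(x,\cdot)$ has compact support and is continuous for the Lipschitz norm. For some initial datum in $H^1$, the solution of $\partial_tu=\operatorname{div}a(x,\nabla u)$ satisfies $\partial_tu\notin L^2(\mathbb R^n\times(0,T))$ for every $T>0$.*

**Remark** For linear operators close to the Laplacian, $B_2=H^1$ was known long before [6]; see [12]. McIntosh's counterexample [18] concerns abstract linear forms, and by [6] it has no counterpart among linear operators of the present type.

The proof rests on the following lemma. Let $S_i$ be the random walk in $\mathbb R^2$ whose steps have independent coordinates $\pm1$, and let $r_i$ be independent signs, independent of the walk. Let $\mathcal L$ be the set of 1-Lipschitz functions $f:\mathbb R^2\to\mathbb R$ with $f(0)=0$.

**Lemma 5** *The numbers*

$$W_M=\mathbb E\sup_{f\in\mathcal L}M^{-1/2}\sum_{i=1}^Mr_i\,f(M^{-1/2}S_i)$$

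*are unbounded.*

**Remark** For independent uniform points in a square, the corresponding fact is the lower bound of Ajtai–Komlós–Tusnády [1]. The tail estimate used below is the one behind Spitzer's law for Brownian windings [19].

**Proof** Let $\mathcal F$ be the Lipschitz-free space over $\mathbb R^2$. It is the completion of the span of the Dirac masses, with $\delta_0=0$, for the norm $\sup_{f\in\mathcal L}\langle\mu,f\rangle$. We use two known results.

- The space $\mathcal F$ contains no isomorphic copy of $c_0$ ([13], Theorem 3).
- In a Banach space containing no copy of $c_0$, a series of independent symmetric random vectors with almost surely bounded partial sums converges almost surely (Hoffmann-Jørgensen and Kwapień, see [16]).

Suppose $W_M\le C$. Let $X$ be a planar Brownian motion and $\beta$ an independent linear one. For any finite set of functions $f\in\mathcal L$, the sums in the lemma converge jointly in law to the integrals $\int_0^1f(X_t)\,d\beta_t$, and they have bounded second moments. Hence

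$$\mathbb E\sup_f\int_0^1f(X_t)\,d\beta_t\le C,$$

where $f$ runs over a countable norming subset of $\mathcal L$.

Let $(\phi_k)$ be an orthonormal basis of $L^2(0,1)$, and put

$$g_k=\int_0^1\phi_k\,d\beta,\qquad x_k=\int_0^1\phi_k(t)\,\delta_{X_t}\,dt\in\mathcal F.$$

Conditioning on $X,g_1,\dots,g_K$ gives $\mathbb E\|\sum_{k\le K}g_kx_k\|_{\mathcal F}\le C$. These norms form a submartingale, so they are almost surely bounded. Applying the two results above for fixed $X$, we see that $\mu=\sum g_kx_k$ converges almost surely in $\mathcal F$. Moreover $\mathbb E\|\mu\|_{\mathcal F}\le C$.

Let $\kappa(x)=x/|x|^2$, and define a linear map $T$ by $T\delta_y(x)=\kappa(x-y)-\kappa(x)$. By Kantorovich duality, a finitely supported $\zeta\in\mathcal F$ can be written

$$\zeta=\sum c_i(\delta_{y_i}-\delta_{y_i'}),\qquad\sum|c_i||y_i-y_i'|\le2\|\zeta\|_{\mathcal F}.$$

So $T\zeta$ is the convolution of the Calderón–Zygmund kernel $\nabla\kappa$ with a vector measure, carried by segments, of mass at most $2\|\zeta\|_{\mathcal F}$. We use the weak type $(1,1)$ inequality, and the fact that $T\zeta$ has finitely many singularities, each of order 1. They give

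$$\lambda\,|\{|T\zeta|>\lambda\}|\le C\|\zeta\|_{\mathcal F},\qquad\lim_{\lambda\to\infty}\lambda\,|\{|T\zeta|>\lambda\}|=0.$$

By density, $T$ and both properties extend to all of $\mathcal F$. By dominated convergence,

$$\lambda\,\mathbb E\,|\{|T\mu|>\lambda\}|\to0\qquad\text{as }\lambda\to\infty. \tag{20}$$

On the other hand, $\mu$ lies in the closed span of the $\delta_{X_t}$. For $x$ off the path, $y\mapsto\kappa(x-y)-\kappa(x)$ is Lipschitz on the path. So for almost every $x$, $T\mu(x)$ is the value of $\mu$ on this function. Given $X$, it is therefore a centred Gaussian vector with second moment

$$V(x)=\int_0^1|\kappa(x-X_t)-\kappa(x)|^2dt\ge\frac12\int_0^1\frac{dt}{|x-X_t|^2}-\frac1{|x|^2}.$$

Fix $x\ne0$ and let $\lambda$ be large. Consider the disc of centre $x$ and radius $e^{-\lambda}$. The mean time spent in it before time $1/2$ is at least $c(x)e^{-2\lambda}$. From a starting point on the disc, it is at most $C\lambda e^{-2\lambda}$. Hence $X$ hits the disc before time $1/2$ with probability at least $c(x)/\lambda$.

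After the hit, $\log|X-x|$ is a linear Brownian motion run with the clock $\int|X-x|^{-2}dt$. With a fixed positive probability, the clock exceeds $4\lambda^2$ before this motion climbs from $-\lambda$ to $-\lambda/2$. The climb takes real time less than $1/2$, except with probability $O(e^{-\lambda})$.

Thus $\mathbb P(V(x)>\lambda^2)\ge c(x)/\lambda$, and so $\liminf\lambda\,\mathbb P(|T\mu(x)|>\lambda)>0$ for almost every $x$. By Fatou's lemma this contradicts (20). ∎

**Proof of Theorem 4** Take $N=3M$, and let $\nu_l$ run cyclically through $e_1,e_2,e_3$. Let $\mathcal T$ be the set of multiples of 3 in $\{1,\dots,N\}$, and put

$$p_j=M^{-1/2}\sum_{l\le j,\ l\notin\mathcal T}s_l\nu_l\in\mathbb R^2.$$

For each $s$ choose $f_s\in\mathcal L$ maximizing $\sum_{l\in\mathcal T}s_lf(p_l)$, and set $f_j=f_s(p_j)$. Note that $f_l=f_{l-1}$ for $l\in\mathcal T$. We have

$$W_M=M^{-1/2}\sum_{l\in\mathcal T}\mathbb Ef_l^l\le\Big(\sum_{l\in\mathcal T}|f_l^l|_2^2\Big)^{1/2}. \tag{21}$$

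Define

$$Z_j=p_j-\varepsilon\sum_{l\in\mathcal T,\ l>j}f_j^ls_l\,e_3,\qquad Y_j=Z_j+\varepsilon f_je_3.$$

Property (a) holds because $|f_j-f_i|\le|p_j-p_i|\le|Z_j-Z_i|$. Property (b) is clear. For $l>j$, $Y_j^l$ vanishes if $l\in\mathcal T$ and is parallel to $e_3$ otherwise, which gives (c).

Here $|Z_N|_2=\sqrt2$, while $d_l=\varepsilon|f_l^l|_2$ for $l\in\mathcal T$. By (21) the 2-ratio is at least $\varepsilon W_M/\sqrt2$.

For the same reasons

$$Z_j'=Z_j-\varepsilon\sum_{l\in\mathcal T,\ l\le j}f_l^ls_l\,e_3,\qquad Y_j'=Z_j'+\varepsilon f_je_3$$

form an $\varepsilon$-chain. Now $|Z_N'|_2\ge\varepsilon W_M$, and

$$Z_j'-Z_{j-1}'=p_j-p_{j-1}-\varepsilon\sum_{l\in\mathcal T,\ l\ge j}(f_j-f_{j-1})^ls_l\,e_3.$$

Thus $d_j'\le2|p_j-p_{j-1}|_2$, and the 2-ratio is at most $\sqrt8/(\varepsilon W_M)$.

Replace $\varepsilon$ by $\varepsilon_\mu=\varepsilon/\mu$, and use Lemma 5 to choose $M_\mu$ with $\varepsilon_\mu W_{M_\mu}\to\infty$. We apply Theorem 3 to the two sequences of chains, in two disjoint cubes, and add the two perturbations.

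Finally let $u_0\in H^1\setminus B_2$. If $\frac d{dt}S(t)u_0$ were in $L^2(0,T;L^2)$, Hardy's inequality would give $t^{-1}\|u_0-S(t)u_0\|\in L^2(0,T)$. By (1) and Hardy's inequality again, $u_0$ would belong to $B_2$. ∎

### III.2 The index must grow with the dimension

**Theorem 5** *There is an absolute constant $C$ with the following property. If $q\ge2$ and $n\ge Cq^5\log q$, there is a scalar equation on $\mathbb R^n$, satisfying (2) with $\gamma=\gamma(q)$, for which $H^1\not\subset B_q$.*

**Remarks**

1) Let $q(n)$ be the infimum of the $q$ such that $H^1\subset B_q$ for all scalar equations on $\mathbb R^n$ satisfying (2), with arbitrary $\gamma$. For large $n$, Theorems 1 and 5 give

$$c\,(n/\log n)^{1/5}\le q(n)\le n+2.$$

2) The reuse of directions in the proof is borrowed from Assouad's embedding theorem [4].

**Proof** Put $\theta=1/(2q)$ and $L=2/(1-2^{-\theta})\le Cq$. Choose an integer $P\le Cq\log q$ with $2^{-\theta P}\le1/(8L^2)$.

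Let $N=2^K-1$. Consider the dyadic intervals $I=[b2^k,(b+1)2^k)$ of $\{0,\dots,N\}$ with $k\ge1$. Let $I^-$ and $I^+$ be the left and right halves of $I$, and let $l(I)$ be the first element of $I^+$. The map $I\mapsto l(I)$ is a bijection onto $\{1,\dots,N\}$.

Give $I$ the label $(k\bmod P,\ b\bmod2^P)$. To the $P2^P$ labels attach unit vectors of $\mathbb R^n$ whose mutual scalar products are at most $1/(4L^2)$ in absolute value. By Hoeffding's inequality, random vectors with coordinates $\pm n^{-1/2}$ have this property with positive probability as soon as $n\ge CL^4P$. Let $\nu_{l(I)}$ be the vector attached to the label of $I$, and set

$$V_I=|I|^\theta s_{l(I)}\nu_{l(I)},\qquad Y_j=\sum_{I^+\ni j}V_I,\qquad Z_j=\sum_{I^-\ni0}V_I-\sum_{I^-\ni j}V_I.$$

If $j\in I^+$ then $l(I)\le j$, and if $j\in I^-$ then $l(I)>j$. So (b) and (c) hold.

Let $i<j$, let $I_0$ be the smallest dyadic interval containing both, and put $\alpha=|I_0|^\theta$. The term $V_{I_0}$ occurs with sign $+$ in both $Y_j-Y_i$ and $Z_j-Z_i$. Larger intervals cancel. Each smaller interval containing $i$ or $j$ occurs in exactly one of the two differences.

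The norms of all these terms add up to at most $L\alpha$. Those with $|I|\le2^{-P}|I_0|$ add up to at most $2^{-\theta P}L\alpha$. The remaining intervals have distinct labels. Therefore

$$(Y_j-Y_i)\cdot(Z_j-Z_i)\ge\alpha^2-\frac{(L\alpha)^2}{4L^2}-2\cdot2^{-\theta P}(L\alpha)^2\ge\frac{\alpha^2}2.$$

With $c_0=1/(4L^2)$, the right side is at least $c_0(|Y_j-Y_i|^2+|Z_j-Z_i|^2)$. It follows that

$$|2c_0(Y_j-Y_i)-(Z_j-Z_i)|^2\le(1-4c_0^2)\,|Z_j-Z_i|^2.$$

Hence $(Z_j,2c_0Y_j)$ is an $\varepsilon$-chain, with $\varepsilon<1$ independent of $K$.

The same estimates give $|Z_j-Z_i|\ge\alpha/(2L)$, so $d_j\ge1/(2L)$ for all $j$. Also $|Z_N|_2\le L2^{\theta K}$. The $q$-ratio is thus at least $N^{1/q}2^{-\theta K}/(2L^2)$, which tends to $\infty$ with $K$. We conclude by Theorem 3. ∎
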